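# Characterizing Arithmetic Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *arithmetic sketching scheme* (Boneh, Boyle, Corrigan-Gibbs, Gilboa and Ishai, CRYPTO 2023) tests a long secret-shared input by applying a random linear map and passing the short result to a constant-size arithmetic circuit. Such schemes are known for a few languages and ruled out for a few others. We prove two general characterizations. Both concern schemes with perfect completeness over finite fields of large characteristic.

- Take any language of vectors, matrices or tensors in which inserting all-zero slices does not affect membership. It has a constant-size scheme if and only if it is closed under hashing indices into buckets and is cut out by equations of bounded degree. One sketch, made of random power sums, serves all such languages, with soundness error $O(1/|\mathbb F|)$ regardless of the input size.
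- For arbitrary languages, nonlinear local computation does not help three or more servers. Suppose each server applies a polynomial map to its share and feeds $\ell$ values to a constant-size circuit. If the characteristic is large relative to the degrees of these maps, the language has a linear sketch of size $\ell^2$ with a decision of constant degree.

The second result fails for two servers. We give explicit languages that two servers can test with ten field elements each and a quadratic decision, but that have no constant-size arithmetic sketching scheme.

## 1 Introduction

Servers that hold additive shares of a client's data often need to check that the data is well formed. For example:

- A ballot should contain a single vote.
- A private write should touch at most one record.
- A telemetry report should have few non-zero counters.

Boneh, Boyle, Corrigan-Gibbs, Gilboa and Ishai [4] introduced arithmetic sketching to perform such checks without a proof from the client. Each server applies the same random linear map to its share. The servers then securely evaluate a small arithmetic circuit on the resulting sketch.

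That work constructs schemes for vectors of low Hamming weight and of low $L_1$ norm. It rules out schemes for the $L_2$ norm, for intervals of ones, and for vectors that contain a given value. Each result has its own argument, which leaves two basic questions.

**Which languages can be sketched?** A protocol designer would like a criterion that decides this, and a construction that works whenever the criterion holds.

**Is linearity a restriction?** Local computation costs no communication, so a server could apply any function to its share. Nonlinear functions might make more languages testable.

### 1.1 Our contributions

Throughout, schemes have perfect completeness, as in the basic definition of [4]. We do not characterize the relaxed notion of [4, Section 4], which allows completeness error.

**A criterion and a universal sketch.** Say that a language has a *neutral zero* if inserting zero entries, or zero slices in the case of arrays, never changes membership. The vector languages of [4] have this property or reduce to languages that do. To *hash* an input is to assign its indices to buckets and sum each bucket.

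In Section 3 we show that, in large characteristic, a language with a neutral zero has a constant-size scheme exactly when it is closed under hashing and defined by equations of bounded degree (Theorem 6). This has three consequences.

- A single sketch works for all of these languages. Only the decision depends on the language.
- Soundness error $1/2$ can always be improved to $O(1/|\mathbb F|)$ at constant size. For vectors of field elements, any constant-size scheme of degree $d$ can be replaced by one of size $2d+1$.
- If closure fails, every scheme of degree $d$ on inputs of side length $n$ has size $\Omega(n^{1/d})$. This holds even for two servers with unrestricted local computation.

For vector languages given by integer polynomial equations, the degree condition is automatic, so closure under hashing is the only obstruction (Corollary 12). Table 1 gives examples. The degree of the universal decision is a constant that we obtain by compactness and do not bound explicitly.

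**Table 1.** Applications of Theorem 6 in large characteristic. The set $B\subseteq\mathbb F^c$ is defined by equations of degree $e$. The first row includes $L_1$ norm at most $w$. The last row is the interval language of [4] after taking differences of adjacent entries.

| Language | Scheme? | Reason |
|---|---|---|
| Weight $\le w$, every subset sum of entries in $B$ | Yes | Closed, degree $\max(w+1,e)$ |
| Matrices of rank $\le r$ | Yes | Closed, degree $r+1$ |
| Matrices supported on a total of $\le w$ rows and columns | Yes | Closed, degree $w+1$ by König's theorem |
| Binary vectors | No | $(1,1)\mapsto(2)$ |
| $\sum_i x_i^2=2$ | No | $(1,1)\mapsto(2)$ |
| Some entry equals $1$ | No | $(1,1)\mapsto(2)$ |
| $\{0\}\cup\{e_a-e_b: a<b\}$ | No | $(1,-1)\mapsto(-1,1)$ |

**Linearity is free for three servers.** In Section 4 we drop all assumptions on the language. We let three or more servers apply polynomial maps to their shares, of any degree that is small relative to the characteristic. We convert any such scheme into a linear one with the same soundness error (Theorem 14). The new size and degree do not depend on the input length, the field, or the degrees of the local maps. So arithmetic sketching captures exactly the languages that this richer model can test at constant cost.

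**Two servers can do more.** In Section 5 we show that three servers are needed for this equivalence. Two servers can use the cubes of their shares to verify a certain sum of squares that no constant-size linear sketch can verify (Theorem 17).

### 1.2 Related work

Sketches for weight-one vectors are due to Boyle, Gilboa and Ishai [5]. Power sums appear there and in [4], and go back to sparse interpolation [3]. Summing hashed buckets is the basic step of the Count-Min sketch [7]. Our contribution is to show that these tools suffice for an entire class of languages, and that nothing else in the class can be sketched.

A tensor property that is closed under *all* linear maps on each axis can be tested by random linear compression; see Draisma and Kuttler [10] and Draisma [8, Corollary 10]. Closure under hashing is much weaker. For instance, random linear maps destroy sparsity. Göös, Harms, Imbach and Sokolov [12] use rank compression to bound support rank. Our Lemma 7 uses the standard expansion into monomials that also underlies their work.

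Li, Nguyen and Woodruff [17] and Hosseini, Lovett and Yaroslavtsev [14] show that linear sketches are essentially optimal for long update streams and for protocols with many players. Kallaugher and Price [15] show limits of such equivalences. These results count bits and leave the decision unrestricted, so they do not produce a small arithmetic circuit.

Our use of Jacobians follows the approach of Abelson [1] to arithmetic communication. Our Wronskian argument adapts the zero-counting method of Voorhoeve and van der Poorten [19]; see also [16].

**Notation.** We write $[n]=\{1,\dots,n\}$. The field $\mathbb F$ is finite unless stated otherwise, $\overline{\mathbb F}$ is its algebraic closure, and $e_b$ is the $b$-th unit vector. Degree parameters are at least $1$, and $0^0=1$.

## 2 Definitions

### 2.1 Linear and nonlinear schemes

**Definition 1** (Sketching scheme)**.** *A* sketching scheme *for $\mathcal L\subseteq\mathbb F^n$, of size $\ell$, degree $d$ and error $\epsilon$, is a distribution over pairs $(Q,D)$. Here $Q\in\mathbb F^{\ell\times n}$, and $D$ is a polynomial map on $\mathbb F^\ell$ of degree at most $d$. The scheme accepts $x$ if $D(Qx)=0$. It must accept each $x\in\mathcal L$ with probability $1$ and each $x\notin\mathcal L$ with probability at most $\epsilon$.*

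In [4], the decision is a fixed circuit that depends on neither the coins nor the field. For constant $\ell$ and $d$, this makes essentially no difference. We prove the following in Appendix A.

**Fact 2.** *Let $\epsilon'=\epsilon+1/|\mathbb F|<1$. A scheme of size $\ell$, degree $d$ and error $\epsilon$ yields a scheme of error $\epsilon'/(1-\epsilon')$ whose size and decision depend only on $\ell$, $d$ and whether $0\in\mathcal L$. Its decision is one polynomial with coefficients in $\{0,1\}$.*

**Definition 3** (Local scheme)**.** *A $t$-server* local scheme *of size $\ell$ and degree $d$ is a distribution over tuples $(f_1,\dots,f_t,D)$. Each $f_i\colon\mathbb F^n\to\mathbb F^\ell$ is an arbitrary function, and $D$ is a polynomial map of degree at most $d$. The scheme accepts shares $x_1,\dots,x_t$ if $D(f_1(x_1),\dots,f_t(x_t))=0$. It must accept with probability $1$ whenever $\sum_i x_i\in\mathcal L$, and with probability at most $\epsilon$ otherwise. It has* local degree *$\Delta$ if every $f_i$ is a polynomial map of degree at most $\Delta$.*

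A sketching scheme gives a local scheme for any number of servers, by taking $f_i=Q$.

### 2.2 Languages of arrays

An *array* with $k$ axes and payload width $c$ is an element of $(\mathbb F^c)^{n_1\times\cdots\times n_k}$. Fixing the index on one axis gives a *slice*. An array language contains arrays of various shapes, with $k$ and $c$ fixed. It has a constant-size scheme if the same $\ell$ and $d$ work for every shape.

Let $x_1,\dots,x_n$ be the slices of $x$ along some axis, and let $h\colon[n]\to[N]$. The *hash* $hx$ has $N$ slices along that axis, and its $b$-th slice is $\sum_{i:h(i)=b}x_i$.

**Definition 4.** *An array language $\mathcal L$*

- *has a* neutral zero *if inserting an all-zero slice at any position of any axis does not change membership;*
- *is* closed under hashing *if $x\in\mathcal L$ implies $hx\in\mathcal L$, for every axis and every $h$;*
- *has* degree at most $d$ *if, for each shape, its members are the common zeros of polynomials of degree at most $d$.*

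## 3 Sketching via Closure Under Hashing

**Construction 5** (Power-sum sketch)**.** *The construction is parameterized by $m\in\mathbb N$.*

- *For every axis $j\in[k]$ and index $i\in[n_j]$, sample a uniform node $r_{j,i}\in\mathbb F$.*
- *For every $a\in\{0,\dots,m-1\}^k$, output*
$$s_a=\sum_{i_1,\dots,i_k}r_{1,i_1}^{a_1}\cdots r_{k,i_k}^{a_k}\cdot x_{i_1,\dots,i_k}\in\mathbb F^c .$$

**Theorem 6.** *Let $\mathcal L$ be a language over $\mathbb F$ with $k$ axes, payload width $c$ and a neutral zero.*

*(a) Suppose that, for some $\ell$ and $d$, every shape has a sketching scheme of size $\ell$, degree $d$ and error $1/2$. Then $\mathcal L$ is closed under hashing and has degree at most $d$.*

*(b) For all $k,c,d$ there are $m,d',p_0$ with the following property. If $\operatorname{char}\mathbb F\ge p_0$, and $\mathcal L$ is closed under hashing and has degree at most $d$, then there is one polynomial map $D$ of degree at most $d'$ such that Construction 5 with decision $D$ is a scheme for every shape. Its error is at most $kmd'/|\mathbb F|$. For $k=1$ one can take $m=(c+1)d+1$.*

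The main work is in part (b). Hashing into a constant number of buckets gives only constant soundness error, because important entries can collide. We must replace hashing by power sums without losing perfect completeness.

### 3.1 Closure is necessary

**Lemma 7.** *Let $\mathcal L$ have a neutral zero and not be closed under hashing. There is an $n_0$ such that every two-server local scheme for shape $n\times\cdots\times n$, with size $\ell$, degree $d$ and error $1/2$, satisfies $4\binom{\ell+d}{d}>n-n_0$.*

*Proof.* Every hash is a composition of insertions of zero slices, swaps of adjacent slices, and merges of adjacent slices. So there is an $x\in\mathcal L$ with two adjacent slices whose swap or merge is not in $\mathcal L$. Let $n_0$ be the longest side of $x$ and let $R=\binom{\ell+d}{d}$. Suppose that $n\ge n_0+4R$.

Replace the two slices by a gap of $M=4R+2$ zero slices, and pad to side length $n$. Let $a_i$ be this array with the first slice put in position $i$ of the gap. Let $b_j$ be zero except for the second slice, in position $j$ of the gap. Then $a_i+b_j\in\mathcal L$ whenever $i<j$. Up to zero slices, $a_j+b_j$ is the merge and $a_{j+1}+b_j$ is the swap.

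Fix $(f_1,f_2,D)$ in the support of the scheme. Let $\alpha_i\in\mathbb F^R$ list the monomials of degree at most $d$ in $f_1(a_i)$. For fixed $j$, each output of $D(f_1(a_i),f_2(b_j))$ is a linear function of $\alpha_i$. By completeness, this function vanishes on $W_j=\operatorname{span}\{\alpha_i:i<j\}$.

At most $R$ indices $i$ have $\alpha_i\notin W_i$. So for all but $2R$ values $j\in[M-1]$, both $\alpha_j$ and $\alpha_{j+1}$ lie in $W_j$, and the test accepts both $(a_j,b_j)$ and $(a_{j+1},b_j)$. By averaging, for some $j$ both pairs are accepted with probability at least $1-2R/(4R+1)>1/2$. This contradicts soundness. □

### 3.2 A constant number of buckets suffices

**Lemma 8.** *Let $\mathcal L$ be closed under hashing and have degree at most $d$. Then $x\in\mathcal L$ if and only if every array obtained by hashing each axis of $x$ into $N=d+1$ buckets is in $\mathcal L$.*

*Proof.* One direction is closure. For the other, let $x\notin\mathcal L$. It suffices to hash one axis into $N$ buckets while staying outside $\mathcal L$, since we can then repeat on the other axes.

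Take a polynomial $P$ of degree at most $d$ that vanishes on the members of $\mathcal L$ of this shape and has $P(x)\ne0$. For $S\subseteq\{2,\dots,n\}$, let $x^S$ keep the slices in $S$ in place and move all other slices into position $1$. The array $x^S$ is an affine function of the indicator vector of $S$. So $S\mapsto P(x^S)$ is a non-zero function of degree at most $d$ on a Boolean cube.

Such a function is non-zero at some $S$ with $|S|\le d$. For this $S$ we have $x^S\notin\mathcal L$. Also $x^S=h'(hx)$ for some hash $h$ into $d+1$ buckets. By closure, $hx\notin\mathcal L$. □

### 3.3 From hashing to power sums

We treat one axis at a time. Let $V=\mathbb F^c$. For $x\in V^n$ and nodes $r\in\mathbb F^n$, write
$$\sigma_r(x)=\Big(\sum_i r_i^a x_i\Big)_{0\le a<m}\in V^m .$$

**Proposition 9.** *For all $c,N,d$ there are $d',p_0$ with the following property. Let $m=N+cd$ and $\operatorname{char}\mathbb F\ge p_0$. Let $Z\subseteq V^N$ be defined by equations of degree at most $d$. Then there is a set $Z'\subseteq V^m$, defined by equations of degree at most $d'$, such that for every $n$ and every $x\in V^n$,*
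$$hx\in Z\ \text{ for all }h\colon[n]\to[N]\quad\Longleftrightarrow\quad\sigma_r(x)\in Z'\ \text{ for all }r\in\mathbb F^n .$$

A hash has the form $\sum_i e_{h(i)}\otimes x_i$. The first step shows that all but a few entries can instead be divided among the buckets in arbitrary proportions.

**Lemma 10.** *Let $\operatorname{char}\mathbb F>d$ and $x\in V^n$. There is a set $S\subseteq[n]$ with $|S|\le cd$ such that the following holds for every polynomial $P$ on $V^N$ of degree at most $d$ that vanishes on all hashes of $x$. If the vectors $\phi_1,\dots,\phi_n\in\overline{\mathbb F}^N$ have coordinate sum $1$, and $\phi_i$ is a unit vector for each $i\in S$, then $P(\sum_i\phi_i\otimes x_i)=0$.*

*Proof.* Choose a subspace $A\subseteq V$ that minimizes $|\{i:x_i\notin A\}|+d\dim A$, and let $S=\{i:x_i\notin A\}$. Comparing with $A=V$ gives $|S|\le cd$. By minimality, for each subspace $A'\subseteq A$, at least $d(\dim A-\dim A')$ entries lie in $A\setminus A'$.

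Edmonds' base-packing theorem [11] states that a matroid on a set $E$ has $d$ disjoint bases if $|E\setminus X|\ge d(\operatorname{rk}E-\operatorname{rk}X)$ for all $X\subseteq E$. So there are disjoint sets $B_1,\dots,B_d\subseteq[n]\setminus S$, each indexing a basis of $A$.

Let $y_0$ be the hash that places the entries in $S$ according to the $\phi_i$ and puts all other entries in bucket $1$. Let $W$ be the span over $\overline{\mathbb F}$ of the vectors $(e_b-e_1)\otimes a$, for $b\in[N]$ and $a\in A$. Since $\sum_i\phi_i\otimes x_i\in y_0+W$, it suffices to show that $G(w)=P(y_0+w)$ is the zero polynomial on $W$.

Each set $T_j=\{(e_b-e_1)\otimes x_i:b\in[N],\,i\in B_j\}$ spans $W$. Adding to $y_0$ at most one element from each $T_j$ gives a hash of $x$. Suppose that $G\neq0$ has degree $e\le d$. For $t_j\in T_j$, the iterated difference of $G$ at $0$ in directions $t_1,\dots,t_e$ is therefore zero. This difference equals $e!\,\widetilde G(t_1,\dots,t_e)$, where $\widetilde G$ is the symmetric multilinear form of the top-degree part of $G$. As each $T_j$ spans $W$, we get $\widetilde G=0$, a contradiction. □

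Power sums give access to such fractional assignments. Call $\phi=(\phi_1,\dots,\phi_N)$ a *splitting* if the $\phi_b(z)=\sum_a\phi_{b,a}z^a$ are univariate polynomials of degree less than $m$ that sum to $1$. Put $\phi[s]=(\sum_a\phi_{b,a}s_a)_{b\in[N]}$. Then
$$\phi[\sigma_r(x)]=\sum_i\phi(r_i)\otimes x_i. \tag{1}$$

Let $E$ be a finite list of polynomials on $K^{cN}$, where $K$ is algebraically closed. Define $C_E\subseteq(K^c)^m$ to be the set of all $s$ with the following property:

> There are $z_1,\dots,z_{cd}\in K$ such that $E(\phi[s])=0$ for every splitting $\phi$ for which $\phi(z_1),\dots,\phi(z_{cd})$ are unit vectors.

For $y\in(K^c)^N$, write $\sigma^*(y)$ for its power sums at the nodes $1,\dots,N$. An arithmetic decision can test only a closed condition, so the second step controls the closure of $C_E$. The difficulty is that, in a limit, the nodes $z_j$ may collide or escape to infinity.

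**Lemma 11.** *Let $K=\mathbb C$ and $m=N+cd$. If $\sigma^*(y)$ lies in the Zariski closure of $C_E$, then $E(y)=0$.*

*Proof.* By quantifier elimination [18], $C_E$ is constructible. Its Zariski closure therefore equals its Euclidean closure. Take points $s^{(\nu)}\in C_E$ converging to $\sigma^*(y)$, with witnesses $z_j^{(\nu)}$. After passing to a subsequence, each $z_j^{(\nu)}$ converges to some $z_j\in\mathbb C\cup\{\infty\}$. For $b\in[N]$, define
$$g_b(z)=(z-b)\prod_{j:\,z_j=b}\big(z-z_j^{(\nu)}\big),\qquad g_0(z)=\prod_{j:\,z_j\in\mathbb C\setminus[N]}\big(z-z_j^{(\nu)}\big)\prod_{j:\,z_j=\infty}\big(1-z/z_j^{(\nu)}\big).$$
These polynomials converge as $\nu\to\infty$, and their degrees sum to $m$.

For $b\ge2$, let $G_b$ be the product of all of $g_0,\dots,g_N$ except $g_b$. The limit of $g_b$ is a power of $z-b$, and the limit of $G_b$ does not vanish at $b$. So for large $\nu$, the polynomial $G_b$ has an inverse $\psi_b$ modulo $g_b$ with $\deg\psi_b<\deg g_b$. By Cramer's rule, $\psi_b$ converges.

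Set $\phi_b^{(\nu)}=G_b\psi_b$ for $b\ge2$, and $\phi_1^{(\nu)}=1-\sum_{b\ge2}\phi_b^{(\nu)}$. This is a splitting. It equals $e_b$ at every root of $g_b$ for $b\in[N]$, and $e_1$ at every root of $g_0$. In particular it is a unit vector at each witness, so $E(\phi^{(\nu)}[s^{(\nu)}])=0$.

The splittings converge to a splitting $\phi$ with $\phi(b)=e_b$ for all $b\in[N]$. By (1), $\phi[\sigma^*(y)]=y$. Passing to the limit gives $E(y)=0$. □

*Proof of Proposition 9.* We may define $Z$ by a list $E$ of exactly $\binom{cN+d}{d}$ polynomials of degree at most $d$. Let $\Theta_e(E,y)$ be the statement

> $E(y)\ne0$, and every polynomial of degree at most $e$ that vanishes on $C_E$ vanishes at $\sigma^*(y)$.

This is a first-order formula in $y$ and the coefficients of $E$, and $\Theta_{e+1}$ implies $\Theta_e$.

Suppose that, for every $e$, the formula $\Theta_e$ is satisfiable in some algebraically closed field of characteristic at least $e$. By compactness [18], one pair $(E,y)$ satisfies all the $\Theta_e$ in a countable algebraically closed field of characteristic zero. That field embeds elementarily in $\mathbb C$, which contradicts Lemma 11. So for some $d'$, the formula $\Theta_{d'}$ is unsatisfiable in all algebraically closed fields of characteristic at least $d'$.

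Let $p_0=\max(d',d+1,N+1)$ and $K=\overline{\mathbb F}$. Let $Z'$ be the common zero set of the polynomials over $\mathbb F$ of degree at most $d'$ that vanish on $C_E\cap V^m$.

Suppose that all hashes of $x$ lie in $Z$. By Lemma 10 and (1), we have $\sigma_r(x)\in C_E$ for every $r$. The witnesses are the nodes $r_i$ for $i\in S$, padded arbitrarily. Hence $\sigma_r(x)\in Z'$.

Suppose instead that $y=hx\notin Z$. The nodes $r_i=h(i)$ give $\sigma_r(x)=\sigma^*(y)$. Some polynomial over $\overline{\mathbb F}$ of degree at most $d'$ vanishes on $C_E$ but not at this point. Expand its coefficients in a basis of $\overline{\mathbb F}$ over $\mathbb F$. Every component vanishes on $C_E\cap V^m$, and some component is non-zero at $\sigma^*(y)$. Hence $\sigma_r(x)\notin Z'$. □

*Proof of Theorem 6.* For (a), closure follows from Lemma 7. For each shape, the members of $\mathcal L$ are the common zeros of the polynomials $D(Qx)$, as $(Q,D)$ ranges over the support of the scheme. So $\mathcal L$ has degree at most $d$.

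For (b), let $N=d+1$. We construct sets $Z_0,\dots,Z_k$, each defined by equations of degree bounded in terms of $k,c,d$, with the following property. An array $x$ is in $\mathcal L$ if and only if we always land in $Z_j$ when we take $m_1,\dots,m_j$ power sums along axes $1,\dots,j$, with any nodes, and hash the remaining axes into $N$ buckets.

Lemma 8 gives $Z_0$. To obtain $Z_j$, fix the maps on all axes other than $j$. The result is a vector of slices, each in a space of dimension $c\,m_1\cdots m_{j-1}N^{k-j}$. Apply Proposition 9 to $Z_{j-1}$. The resulting $m_j$ and $Z_j$ do not depend on the maps that we fixed.

Let $m=\max_j m_j$, and let $D$ list the equations of $Z_k$, of degree at most $d'$. Completeness is immediate. If $x\notin\mathcal L$, some output of $D$ is non-zero for some choice of nodes. This output is a polynomial of degree at most $kmd'$ in the nodes, so the Schwartz–Zippel lemma gives the error bound. For $k=1$ we have $m=N+cd=(c+1)d+1$. □

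### 3.4 Languages of vectors

**Corollary 12.** *For each $n$, let $\mathcal P_n$ be a set of integer polynomials in $n$ blocks of $c$ variables, of unrestricted degrees. Let $\mathcal L(\mathbb F)$ be the vector language that they define over $\mathbb F$. There are constants $\ell,d',p_0$ with the following property. Whenever $\operatorname{char}\mathbb F\ge p_0$ and $\mathcal L(\mathbb F)$ is closed under hashing, it has a scheme of size $\ell$, degree $d'$ and error $O(1/|\mathbb F|)$ for every length.*

*Proof.* We use the following theorem [2, 6, 13]; see also [9, Theorem 3.1.3]. Over a Noetherian ring, an ideal of the polynomial ring in infinitely many blocks $x_1,x_2,\dots$ of $c$ variables that is stable under permuting the blocks is generated by finitely many orbits.

Work over $\mathbb Z[\sigma]$, where $\sigma$ is one more block of variables. Let $I$ be generated by the orbits of $P(x_1,\dots,x_{n-1},\sigma-x_1-\dots-x_{n-1})$, for all $n$ and all $P\in\mathcal P_n$. Then $I$ is generated in some bounded degree $d$.

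Suppose that $\mathcal L(\mathbb F)$ is closed under hashing, which implies that it has a neutral zero. Pad a vector $x$ with zeros and set $\sigma=\sum_i x_i$. Then $x\in\mathcal L(\mathbb F)$ exactly when $I$ vanishes at $(\sigma,x)$. So the language has degree at most $d$, and Theorem 6 applies. □

When the entries are single field elements, the languages have a simple shape.

**Corollary 13.** *Let $k=c=1$ and $\operatorname{char}\mathbb F>d$. Let $\mathcal L$ be closed under hashing and have degree at most $d$. Unless $\mathcal L$ contains every vector, there is a set $B\subseteq\mathbb F$ with $|B|\le d$ such that $\mathcal L$ contains all vectors whose sum is in $B$, and all its other members have weight at most $d$.*

*Proof.* Let $x\in\mathcal L$ have weight greater than $d$. Some non-zero entry lies outside the set $S$ of Lemma 10. Varying the vector $\phi_i$ of this entry shows that $\mathcal L$ contains every $y\in\mathbb F^{d+1}$ with the same sum as $x$. By Lemma 8, it contains every vector with that sum.

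If more than $d$ sums arise in this way, the equations of $\mathcal L$ on $\mathbb F^{d+1}$ vanish on $d+1$ parallel hyperplanes. They then vanish everywhere, and by Lemma 8 the language contains every vector. □

## 4 From Nonlinear Schemes to Arithmetic Sketching

We now allow any language $\mathcal L\subseteq\mathbb F^n$.

**Theorem 14.** *Suppose that $\mathcal L$ has a local scheme for $t\ge3$ servers, with size $\ell$, degree $d$, local degree $\Delta$ and error $\epsilon$. Let $R=\binom{2\ell+d}{d}$, and assume that $\operatorname{char}\mathbb F>Rd\Delta$. Then $\mathcal L$ has a sketching scheme of size $\ell^2$, degree $R!$ and error $\epsilon$.*

The idea is that the third server's share hides the sum $s$ of the first two shares but reveals nothing about how $s$ is split. The first two servers therefore affect the test only through a subspace $U(s)\subseteq\mathbb F^R$. We show that this subspace depends on $s$ in a simple way, however complicated the local maps are.

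### 4.1 Sums of ridge products

In this subsection, $\mathbb F$ may be any field. Let $s$ and $\tau$ be vectors of $n$ variables, and fix a set $\Theta$ of $\kappa$ distinct scalars. A *ridge product* is a polynomial of the form $\prod_{\theta\in\Theta}f_\theta(\tau+\theta s)$. The factors $f_\theta$ may have any degree. We prove the following in Appendix B.

**Lemma 15.** *There is a function $C(r,\kappa)$, with $C(r,2)=r-1$, such that every polynomial $u(s)$ that divides a non-zero sum of $r$ ridge products has degree at most $C(r,\kappa)$. This holds in characteristic zero. For $\kappa=2$, it also holds when the characteristic exceeds the degrees of all the factors.*

Let $\Phi\in\mathbb F[s,\tau]^R$ be non-zero. Expand $\Phi$ in the monomials of $\tau$, and let $U\subseteq\mathbb F(s)^R$ be the span of its coefficient vectors. Then $U^\perp$ is the space of *relations*: the vectors $\rho\in\mathbb F(s)^R$ with $\sum_j\rho_j\Phi_j=0$.

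Let $u(s)$ be the Plücker vector of $U$, that is, the list of maximal minors of a basis. Scale it so that its entries are polynomials with no common factor. Both $U$ and $U^\perp$ are spanned by vectors whose entries are zero or, up to sign, entries of $u$.

**Lemma 16.** *If each $\Phi_j$ is a sum of $r$ ridge products, then $\deg u\le C(R!\,r^R,\kappa)$ and $\deg u\le R\max_j\deg\Phi_j$. This holds in characteristic zero. For $\kappa=2$, it also holds when the characteristic exceeds $R$ times the largest degree of a factor.*

*Proof.* Let $e=\dim U$. Choose $t_1,\dots,t_e\in\overline{\mathbb F}^n$ so that the vectors $\Phi(s,t_i)$ are linearly independent over $\overline{\mathbb F}(s)$. Put
$$\omega(s,\tau)=\Phi(s,\tau+t_1)\wedge\cdots\wedge\Phi(s,\tau+t_e).$$
Setting $\tau=0$ shows that $\omega\ne0$. Each of the $e$ vectors lies in the span of $U$ over $\overline{\mathbb F}(s,\tau)$, so $\omega=\gamma(s,\tau)\,u(s)$ for a rational function $\gamma$. The entries of $u$ have no common factor, so $\gamma$ is a polynomial.

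Thus each non-zero entry of $u$ divides a non-zero entry of $\omega$, which gives the second bound. Ridge products are closed under multiplication and under shifts of $\tau$. So each entry of $\omega$ is a sum of $e!\,r^e$ ridge products, and Lemma 15 gives the first bound. □

### 4.2 Proof of Theorem 14

Give zero shares to all but three servers, and fix a test in the support of the scheme. Call the three shares $a,b,c$, and call the first two local maps $f,g$. Let $\Phi_1,\dots,\Phi_R$ be the monomials of degree at most $d$ in $(f(a),g(b))$. Each output of the decision has the form
$$P(a,b,c)=\sum_{j=1}^R\Phi_j(a,b)\,h_j(c).$$
Let $X$ be the set of $x\in\mathbb F^n$ such that, for every output $P$, the polynomial $P(a,b,x-a-b)$ is identically zero.

If $x\in\mathcal L$, these polynomials vanish on $\mathbb F^{2n}$. Their degree is less than $|\mathbb F|$, so $x\in X$. Conversely, if $x\in X$, the test accepts every sharing of $x$. So each $x\notin\mathcal L$ lies in $X$ with probability at most $\epsilon$. It remains to define $X$ by equations of degree at most $R!$ in at most $\ell^2$ linear forms.

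**The degree.** Put $s=a+b$ and $\tau=a$. Each $\Phi_j$ is a single ridge product for $\Theta=\{0,-1\}$. Define $U$ and $u$ as in Section 4.1. By Lemma 16, $\deg u<R!$ and $\deg u<\operatorname{char}\mathbb F$.

The polynomial $P(a,s-a,x-s)$ is zero exactly when $h(x-s)$ is a relation. Let $v_1(s),v_2(s),\dots$ span $U$, with entries taken from $0$ and $\pm u$. Substituting $s=x-c$, the condition becomes
$$\langle v_i(x-c),h(c)\rangle=0\ \text{ in }\mathbb F[c],\quad\text{for all }i. \tag{2}$$
The coefficients of (2), viewed as a polynomial in $c$, have degree less than $R!$ in $x$. If $u(s)$ depends only on $Qs$ for some matrix $Q$, these coefficients depend only on $Qx$.

**The linear forms.** Let $J_f(a)$ and $J_g(b)$ be the $\ell\times n$ Jacobian matrices. The intersection of their row spaces over $\mathbb F(a,b)$ is spanned by the vectors
$$\eta(a,b)=\mu J_f(a)=\nu J_g(b),\qquad\mu,\nu\in\mathbb F[a,b]^\ell .$$
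Let $\mathcal N\subseteq\mathbb F^n$ be the span of the coefficient vectors of all such $\eta$.

We claim that $\dim\mathcal N\le\ell^2$. All specializations $\eta(\alpha,b)$, for $\alpha\in\overline{\mathbb F}^n$, lie in the row space of $J_g(b)$. So at most $\ell$ of them, taken at points $\alpha_1,\dots,\alpha_\ell$, span all the others over $\overline{\mathbb F}(b)$. The one taken at $\alpha_i$ lies in the row space of the constant matrix $J_f(\alpha_i)$. Hence $\mathcal N$ lies in the sum of the row spaces of $J_f(\alpha_1),\dots,J_f(\alpha_\ell)$, which proves the claim.

Now let $w\in\mathbb F^n$ be orthogonal to $\mathcal N$. Then $w$ is orthogonal to the intersection of the two row spaces. So $w=w_1+w_2$ over $\mathbb F(a,b)$, with $J_fw_1=0$ and $J_gw_2=0$. The derivation $w_1\cdot\partial_a+w_2\cdot\partial_b$ kills every $\Phi_j$. On functions of $s=a+b$, it acts as the directional derivative $\partial_w$. Applying it to $\sum_j\rho_j(s)\Phi_j=0$ shows that $\partial_w$ maps relations to relations.

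The derivative of a vector in the reduced echelon basis of $U^\perp$ is a relation that vanishes in every pivot position, so it is zero. Thus $\partial_w$ kills all ratios of entries of $u$, and $\partial_wu=\gamma u$ for a rational function $\gamma$. Since the entries of $u$ have no common factor, $\gamma$ is a polynomial. Comparing degrees gives $\gamma=0$.

As $\deg u<\operatorname{char}\mathbb F$, the polynomial vector $u$ is invariant under translation by every multiple of $w$. So $u$ depends only on $Qs$, where the rows of $Q$ form a basis of $\mathcal N$. This $Q$, together with the coefficients of (2) for all outputs $P$, gives the required test. □

## 5 Languages That Only Two Servers Can Test

Let $\mathcal L_{N,M}\subseteq\mathbb F^{NM+3}$ consist of the tuples $(u,v,w,(x_{ij})_{i\in[N],j\in[M]})$ such that
$$(v+iu-j)\,x_{ij}=1\ \text{ for all }i,j,\qquad\text{and}\qquad w=\sum_{i,j}x_{ij}^2. \tag{10}$$

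**Theorem 17.** *(a) For all $N$, $M$ and $\mathbb F$, the language $\mathcal L_{N,M}$ has a two-server local scheme of size $10$, degree $2$, local degree $3$ and error $1/|\mathbb F|$.*

*(b) For all $\ell,d$ there are $N,M,p_0$ such that, if $\operatorname{char}\mathbb F\ge p_0$, then $\mathcal L_{N,M}$ has no sketching scheme of size $\ell$, degree $d$ and error less than $1$.*

*Proof of (a).* If $x=a+b$ and $\lambda x=1$, then $\lambda(a^3+b^3)=a^2-ab+b^2$. Hence
$$x^2=3(a^2+b^2)-2\lambda(a^3+b^3).$$
The right-hand side has no term that mixes $a$ and $b$.

The servers share uniform values $r_{ij}\in\mathbb F$. A server whose share of $x_{ij}$ is $a_{ij}$ outputs its shares of $u,v,w$ and the seven sums
$$\sum r_{ij}a_{ij},\quad\sum i\,r_{ij}a_{ij},\quad\sum j\,r_{ij}a_{ij},\quad\sum a_{ij}^2,\quad\sum a_{ij}^3,\quad\sum i\,a_{ij}^3,\quad\sum j\,a_{ij}^3 .$$
The first server also adds $\sum r_{ij}$ to its third sum. Call the totals over both servers $Y_0,Y_1,Y_2,S,T_0,T_1,T_2$. The decision checks that
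$$vY_0+uY_1-Y_2=0\qquad\text{and}\qquad w=3S-2(vT_0+uT_1-T_2).$$

The first check is a random linear combination of the constraints $(v+iu-j)x_{ij}=1$. If any constraint fails, the check passes with probability $1/|\mathbb F|$. If all of them hold, the second check is equivalent to $w=\sum x_{ij}^2$. □

*Proof idea for (b).* The full proof is in Appendix C. On the language, a linear sketch is a sum of $N$ rational functions, where the $i$-th depends only on $v+iu$ and has simple poles. The value $w$ is a similar sum with double poles. Lemma 16 lets us vary the $N$ summands separately. When $N$ is large, a dimension count then shows that a complete test must ignore $w$. □

## 6 Open Questions

Our characterization is for perfect completeness. Boolean combinations of sketchable languages, such as Hamming weight exactly $w$, can be tested with small completeness error. Are these the only languages with a neutral zero that can be tested in this way with constant size and constantly many zero tests?

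Lemma 10 and Theorem 14 use large characteristic. It would be useful to have versions for binary extension fields. It would also be useful to have small explicit decision circuits in Theorem 6, and to replace the degree $R!$ in Theorem 14 by a polynomial in $R$.

Finally, properties of graphs are invariant only under relabeling both axes at once. Which of them can be sketched?

## A Deferred proofs from Section 2

*Proof of Fact 2.* Replace $D$ by a random linear combination $P$ of its outputs. The error becomes at most $\epsilon'$. If $0\in\mathcal L$, then $P(0)=0$ always. Otherwise $P(0)\ne0$ with probability at least $1-\epsilon'$. In that case, condition on this event and rescale so that $P(0)=1$. The error is then at most $\epsilon'/(1-\epsilon')$.

For each non-constant monomial of degree at most $d$ in $\ell$ variables, add one fresh sketch coordinate for each of its factors. Multiply the first of these coordinates by the monomial's coefficient in $P$. The new decision is $P(0)$ plus the sum, over all monomials, of the product of their fresh coordinates. □

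## B Deferred proofs from Section 4

*Proof of Lemma 15.* We may assume that $\mathbb F$ is algebraically closed. Let $G$ be the sum. Choose $s_0,\tau_0$ with $G(s_0,\tau_0)\ne0$, and a direction $w$ at which the top-degree part of $u$ is non-zero. Restrict to the points $(s_0+sw,\tau_0+\tau w)$, where $s$ and $\tau$ are now scalars. This preserves the hypotheses and the degree of $u$, so we may assume that $n=1$.

For non-zero $H\in\mathbb F(\tau)[s]$, let $\operatorname{lc}(H)\in\mathbb F[s]$ be the leading coefficient of its expansion at $\tau=\infty$. Since $u$ divides $\operatorname{lc}(G)$, it suffices to bound $\deg\operatorname{lc}(G)$. We use induction on $\kappa$.

A substitution $\tau\mapsto\tau-\theta s$ does not change $\operatorname{lc}(G)$, so we may assume that $0\in\Theta$. If $\kappa=1$, then $G$ depends only on $\tau$, and we take $C(r,1)=0$.

For $\kappa\ge2$, write $G=\sum_jf_j(\tau)F_j$, where the $F_j$ are ridge products for $\Theta\setminus\{0\}$. Let $\mathcal B$ be the span of the $F_j$ over $\mathbb F(\tau)$, and renumber so that $F_1,\dots,F_e$ is a basis.

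The leading coefficients of elements of $\mathcal B$, together with $0$, form an $\mathbb F$-space of dimension $e$. Indeed, this space is the reduction modulo $1/\tau$ of the lattice of elements of $\mathcal B$ that are regular at $\tau=\infty$. So $\mathcal B$ has a basis $G_1,\dots,G_e$ whose leading coefficients have distinct degrees $d_1<\dots<d_e$. As $G\in\mathcal B$, we have $\deg\operatorname{lc}(G)\le d_e$.

Take Wronskians with respect to $s$. By the assumption on the characteristic, $\prod_{i<j}(d_j-d_i)\ne0$. So the Wronskian of $\operatorname{lc}(G_1),\dots,\operatorname{lc}(G_e)$ is non-zero, and its degree is
$$\sum_id_i-\binom e2\ \ge\ d_e-e+1 .$$
This Wronskian therefore equals $\operatorname{lc}(\operatorname{Wr}(G_1,\dots,G_e))$. Changing the basis multiplies a Wronskian by an element of $\mathbb F(\tau)$, which only rescales its leading coefficient. Hence
$$\deg\operatorname{lc}(G)\le\deg\operatorname{lc}(\operatorname{Wr}(F_1,\dots,F_e))+r-1 .$$

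By the product rule, $\operatorname{Wr}(F_1,\dots,F_e)$ is a sum of at most $r'=r!\,\kappa^{r^2}$ ridge products for $\Theta\setminus\{0\}$. So we may take $C(r,\kappa)=C(r',\kappa-1)+r-1$. In particular, $C(r,2)=r-1$. □

## C Proof of Theorem 17(b)

We show that every polynomial of degree at most $d$ in $\ell$ linear forms that vanishes on $\mathcal L_{N,M}$ still vanishes after $w$ is changed arbitrarily. We first work over $\mathbb C$.

**Setup.** Such a polynomial has the form $D(u,v,y,w)$, where $\deg D\le d$ and $y\in\mathbb C^\ell$ is linear in $x$. Let $K=\mathbb C(u,v)$ and $\lambda_i=v+iu$. On the language, $(y,w)=z_1+\dots+z_N$, where
$$z_i=(y_i,w_i)=\Big(\sum_{j=1}^M\frac{c_{ij}}{\lambda_i-j},\ \sum_{j=1}^M\frac1{(\lambda_i-j)^2}\Big),\qquad c_{ij}\in\mathbb C^\ell .$$
View $D$ as a polynomial in $(y,w)$ over $K$. Then $D(z_1+\dots+z_N)=0$.

Let $\mathcal A$ be the algebra of polynomials in $\partial=(\partial_1,\dots,\partial_\ell,\partial_w)$, truncated above degree $d$. Let $R=\dim\mathcal A$, and set $N=R$. We extend scalars from $\mathbb C$ to $\mathbb C(\lambda_i)$ or $K$ as needed.

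For $q\in\mathcal A$, put $\langle D,q\rangle=(q(\partial)D)(0)$. By Taylor's formula, $\langle D,\exp(z\cdot\partial)\rangle=D(z)$. With $Z_i=\exp(z_i\cdot\partial)$, we therefore have $\langle D,Z_1\cdots Z_N\rangle=0$.

Call a rational function of one variable *tame* if the degrees of its numerator and denominator are bounded in terms of $\ell$ and $d$ alone, independently of $M$. Call a subspace of $\mathcal A$ over $\mathbb C(\lambda_i)$ tame if it has a basis with tame coordinates. By Cramer's rule, a bounded number of sums, products, intersections and annihilators preserves tameness. The product of subspaces means the span of the products of their elements.

**Step 1: Separating the summands.** We find tame subspaces $U_i$ over $\mathbb C(\lambda_i)$ with $Z_i\in U_i$ and $\langle D,U_1\cdots U_N\rangle=0$.

Suppose that we have found $U_1,\dots,U_{i-1}$ with $\langle D,U_1\cdots U_{i-1}Z_i\cdots Z_N\rangle=0$. Choose one basis vector $b_{i'}$ from each $U_{i'}$ with $i'<i$. Rescale these vectors, and $Z_{i+1},\dots,Z_N$, so that each has polynomial coordinates in its own variable $\lambda_{i'}$. For each monomial $q$ of $\mathcal A$, put
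$$\Phi_q=\langle D,\ b_1\cdots b_{i-1}\,q\,Z_{i+1}\cdots Z_N\rangle .$$

Use the coordinates $s=\lambda_i$ and $\tau=u$. Each of $u$, $v$ and $\lambda_{i'}$, for $i'\ne i$, is a scalar multiple of some $\tau+\theta s$. So each $\Phi_q$ is a sum of ridge products, where the number of terms and the size of $\Theta$ are bounded in terms of $\ell$ and $d$.

By Lemma 16, the space of relations among the $\Phi_q$ over $\mathbb C(\lambda_i)$ is tame. (If all $\Phi_q$ vanish, this is trivial.) It contains the coordinate vector of $Z_i$. Let $U_i$ be the intersection of these spaces over the boundedly many choices of $b_1,\dots,b_{i-1}$. This completes the induction.

**Step 2: Finding a subalgebra.** Let $U_i'=Z_i^{-1}U_i$, which contains $1$. Over $K$, the products $\Pi_i=U_1'\cdots U_i'$ form an increasing chain that starts at $\Pi_0=K$. Since $N=R$, there is an $i$ with $\Pi_i=\Pi_{i-1}$.

For this $i$, the space $\Pi_{i-1}$ contains $1$ and is stable under multiplication by $U_i'$. So it contains the algebra $\mathcal B$ that $U_i'$ generates over $\mathbb C(\lambda_i)$. Hence $\mathcal B\subseteq\Pi_N$, and
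$$\langle D,\ Z_1\cdots Z_N\,\mathcal B\rangle=0. \tag{11}$$

**Step 3: The subalgebra contains $\partial_w$.** The element $Z_i\in U_i$ has constant term $1$. So $U_i$ contains an element $b$ with tame coordinates and constant term $1$.

An element of $\mathcal A$ with constant term $1$ is $1$ plus a nilpotent. Its inverse and its logarithm are therefore polynomials in it. Applying this to $b/Z_i$ and $Z_i/b$ shows that $\mathcal B$ is also generated by $b^{-1}U_i$, so $\mathcal B$ is tame. It also shows that
$$\log(Z_i/b)=z_i\cdot\partial-\log b\ \in\ \mathcal B .$$

Suppose that $\partial_w\notin\mathcal B$. Then some linear functional $\psi$ with tame coefficients vanishes on $\mathcal B$ and has $\psi(\partial_w)=1$. Applying $\psi$ gives
$$w_i+\sum_{a=1}^\ell\psi(\partial_a)\,y_{i,a}=\psi(\log b).$$
The functions $\psi(\partial_a)$ and $\psi(\log b)$ have boundedly many poles in total. Choose $M$ larger than this bound. Then all of them are regular at some $j\in[M]$. At that point, $w_i$ has a double pole and every other term has at most a simple pole. This is a contradiction.

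So $\partial_w\in\mathcal B$, and $\exp(\xi\partial_w)\in\mathcal B$ for every $\xi\in\mathbb C$. By (11), $D(u,v,y,w+\xi)=0$ on $\mathcal L_{N,M}$, as claimed.

**Finite fields.** For fixed $\ell,d,N,M$, the statement just proved over $\mathbb C$ is a first-order sentence. By the Lefschetz principle [18], it holds in every algebraically closed field of large enough characteristic.

Suppose that $D$ vanishes on the points of $\mathcal L_{N,M}$ over $\mathbb F$. Substitute $x_{ij}=1/(\lambda_i-j)$ and $w=\sum x_{ij}^2$, and multiply by $\prod_{i,j}(\lambda_i-j)^{2d+1}$. The result is a polynomial in $(u,v)$ of degree at most $(2d+1)NM$ that vanishes on all of $\mathbb F^2$. For large $p_0$ it is the zero polynomial, so $D$ also vanishes on the points over $\overline{\mathbb F}$.

The language contains a point with $u=v=0$ when $p_0>M$. Adding $1$ to the coordinate $w$ of this point gives an input outside the language that every perfectly complete test accepts. So the error is $1$. □
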